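# Limits of output feedback for semilinear $2\times2$ hyperbolic PDE-ODE systems with exponential observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive feedback globally stabilizes a globally Lipschitz ODE through a semilinear $2\times2$ hyperbolic PDE if the ODE has a Lipschitz stabilizing state feedback and a finite-time observer. We determine when an exponential observer is enough. For possibly time-varying ODEs with Lipschitz constant $l$, an observer of rate $\kappa$ guarantees stabilizability if and only if $\kappa>l$. For every $\kappa<l$ we also construct a smooth, time-invariant, fourth-order ODE with a constant input vector. It has a global observer of rate $\kappa$ and is globally stabilized by static output feedback. Yet through any globally Lipschitz semilinear PDE, including an arbitrarily short delay, no causal controller keeps all its solutions bounded, even if the whole PDE state is measured. There is no noise or model error. The example for $\kappa=l$ is time-varying, and the stability of its nominal loop is not uniform in the initial time.

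## 1 Introduction

This paper concerns the system
$$
\begin{aligned}
w_t(x,t)&=\Lambda(x)w_x(x,t)+F(x,w(x,t)),\\
\dot X(t)&=f^0(X(t),v(0,t),t),\\
u(0,t)&=g^0(X(t),v(0,t),t),\\
v(1,t)&=U(t),\qquad w(\cdot,0)=w_0,\qquad X(0)=X_0,
\end{aligned}\tag{1}
$$
where $x\in[0,1]$, $t\ge0$, $w=(u,v)^T$, $X\in\mathbb R^n$ and $\Lambda=\operatorname{diag}(-\lambda^u,\lambda^v)$. The control is $U$ and the measurement is $Y(t)=u(1,t)$. We write
$$V(t)=v(0,t),\qquad y(t)=u(0,t)$$
for the input and the output of the ODE. If $F=0$, the PDE simply delays these two signals.

Strecker, Aamo and Cantoni [1], building on [2], stabilize (1) globally by predicting the state over the time that the input needs to reach the ODE. For output feedback they assume that the ODE has an observer converging in finite time. They regard this assumption as conservative and suggest that a robustness argument might cover asymptotic observers [1, Remark 12].

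The literature on delay systems makes this plausible. With state feedback, any input delay can be compensated for forward complete plants with a robustly stabilizing feedback [3]. With output feedback, global results are known under finite-step state reconstruction [4], for globally Lipschitz strict-feedback plants [4], and for classes of plants with a compact absorbing set [5].

The closest negative results have other causes. The counterexamples to global output feedback stabilization in [6] rely on superlinear growth and finite escape times. Freeman [7], Sontag and Krichman [8], and Teel and Hespanha [9] show that small or decaying *external* disturbances can destroy global stability. We borrow from [7–9] the idea of a stable loop that grows more fragile far from the origin. Our use of indistinguishable initial states to defeat all causal controllers is in the spirit of the feedback limitations of Xie and Guo [10]. We know of no earlier example of an exactly known, globally Lipschitz plant with an exponential observer that is stabilizable by output feedback, but loses this property under every positive delay.

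Let $l$ be the Lipschitz constant of $f^0$ in $X$, and let $\kappa$ be the rate of a global exponential observer for the ODE. Under the Lipschitz and stabilizability assumptions of [1], restated in Section 2, the contributions are as follows.

- If $\kappa>l$, then (1) can be globally stabilized from $Y$. This direction is elementary. For time-invariant data, every $\kappa>0$ suffices for local stabilization (Theorem 6).
- If $\kappa=l$, even local stabilization can be impossible for a time-varying ODE of order two (Theorem 10). So the condition $\kappa>l$ is exact (Corollary 11).
- For every $\kappa<l$, global stabilization can be impossible for a smooth time-invariant ODE $\dot X=f(X)+BV$, $y=g(X)$. Every controller lets the state diverge from most points of a fixed compact box (Theorem 15). This is the main result.

In both examples, the direct connection $V=y$ stabilizes the ODE globally, so the obstruction is created by the PDE. Each example works for all admissible $\Lambda$ and $F$.

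Section 2 collects the assumptions and the facts needed about the PDE. Section 3 gives the sufficient conditions. The time-varying and time-invariant examples are constructed in Sections 4 and 5, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Assumptions

We use the maximum norm $|\cdot|$ on $\mathbb R^n$ and the $L^\infty$ norm for $w$. Solutions are broad solutions [11, Chapter 3], and relations between $L^\infty$ functions hold almost everywhere. The prefix $\Delta$ denotes the difference of a quantity between two solutions.

**Assumption 1.** The speeds $\lambda^u,\lambda^v$ are continuous and positive. The function $F$ is measurable in $x$ and globally Lipschitz in $w$ with constant $l_F$, and $F(x,0)=0$.

**Assumption 2.** The functions $f^0$, $g^0$ and a feedback $K(X,t)$ are continuous, vanish at $(X,V)=0$, and are globally Lipschitz in $(X,V)$, uniformly in $t$. For every initial time, the origin of
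$$\dot X=f^0(X,K(X,t),t)\tag{2}$$
is stable and globally attractive. We denote by $l$ the Lipschitz constant of $f^0$ in $X$.

The next assumption takes the place of the finite-time observer in [1, Assumption 11].

**Assumption 3.** There are constants $c\ge1$, $\kappa>0$ and an observer $\dot{\hat X}=h(\hat X,y,V,t)$, with $h$ continuous and locally Lipschitz in $\hat X$, such that
$$|X(t)-\hat X(t)|\le c\,e^{-\kappa(t-s)}|X(s)-\hat X(s)|,\qquad t\ge s\ge0,\tag{3}$$
for every solution of the ODE with locally bounded input and every $\hat X(s)$.

A *causal controller* assigns a locally bounded input $U$ to each initial state, subject to one condition. If two of the resulting solutions have the same $w_0$ and the same $y$ on $[0,t]$, then they have the same $U$ on $[0,t]$.

The ODE acts on the PDE only through $y$. The definition therefore covers every well-posed feedback from the history of $Y$, or from the history of the whole state $w$. It allows discontinuous and time-varying laws, unlimited memory, and knowledge of $w_0$ and of the model.

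### 2.2 Characteristic lines and determinate sets

Define the travel times $\tau^u=\int_0^1dx/\lambda^u$ and $\tau^v=\int_0^1dx/\lambda^v$, and the determinate set
$$\mathcal D(t)=\Big\{(x,s):\ x\in[0,1],\ t\le s<t+\int_x^1\frac{d\xi}{\lambda^v(\xi)}\Big\}.$$

**Lemma 4.** Under Assumptions 1 and 2, system (1) has a unique global solution for each locally bounded $U$, and the following statements hold.

(a) The state at time $t_1$ determines the solution uniquely on $\mathcal D(t_1)\cap\{s\le T\}$ for every $T$. If two solutions have the same input on $[t_1,t_2]$, then $\Delta w$ on $[t_1,t_2]$ and $(\Delta X,\Delta y,\Delta V)$ on $[t_1,t_2+\tau^v]$ are bounded by a constant times the difference of the states at $t_1$. The constant depends only on the system and on $t_2-t_1$.

(b) If two solutions have the same $w(\cdot,t_1)$, and $J=[t_1,t_1+\delta]$ with $\delta<\tau^v$, then
$$\sup_J|\Delta V|\le(e^{l_F\delta}-1)\sup_J|\Delta y|.\tag{4}$$

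(c) The signals $(Y,U)$ on $[0,t]$ determine $w(\cdot,s)$, $y(s)$ and $V(s)$ for $s\in[\tau^v,t-\tau^u]$. Moreover, there is a constant $C$ such that
$$\|w(\cdot,t)\|_\infty\le C\sup_{[t-\tau^u,\,t+\tau^v]}|(y,V)|,\qquad t\ge\tau^u.\tag{5}$$

(d) From any state at time $t_1$, the state feedback of [1, Algorithm 1] generates an input for which $V(t)=K(X(t),t)$ for all $t\ge t_1+\tau^v$.

*Proof.* Existence, uniqueness and (a) follow from Picard iteration and Gronwall's inequality along the characteristic lines; see [1, Lemma 2]. Part (c) is the same argument with $x$ as the evolution variable, started from $x=1$ for the first claim and from $x=0$ for (5). Part (d) is the construction in [1, Section 2.4].

For (b), let $N(t)$ be the supremum of $|\Delta w|$ over $\mathcal D(t_1)\cap\{s\le t\}$. Followed backwards in this set, a characteristic line of $v$ ends at $s=t_1$, and one of $u$ ends at $s=t_1$ or at $x=0$. Hence, for $t\in J$,
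$$N(t)\le\sup_J|\Delta y|+l_F\int_{t_1}^tN,\qquad|\Delta V(t)|\le l_F\int_{t_1}^tN.$$
Gronwall's inequality gives (4). ∎

The source term can return part of $y$ to the ODE before the controller reacts. By (4), this part is small for a short pulse.

## 3 Sufficient conditions for stabilization

A Lipschitz flow cannot bring two solutions together faster than at rate $l$. An observer that converges faster must therefore be able to tell them apart.

**Lemma 5.** Suppose Assumptions 2 and 3 hold with $\kappa>l$, and let $T^*>\log c/(\kappa-l)$. Two solutions of the ODE with the same input and output on $[s,s+T^*]$ coincide there.

*Proof.* Start the observer at the state of the first solution. By (3) it follows that solution exactly. Both solutions drive it with the same signals, so (3), applied to the second solution, gives $|\Delta X(s+T^*)|\le ce^{-\kappa T^*}|\Delta X(s)|$. Gronwall's inequality in reverse time gives $|\Delta X(s)|\le e^{lT^*}|\Delta X(s+T^*)|$. Since $ce^{(l-\kappa)T^*}<1$, we have $\Delta X(s)=0$. ∎

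If $\kappa\le l$, set $T^*=0$. We use a sampled-time version of the design in [1], with $t_k=\tau^u+\tau^v+T^*+k$ for $k=0,1,\dots$, and $U=0$ before $t_0$.

**Algorithm 1** (evaluated at time $t_k$).

1. Reconstruct $w$, $y$ and $V$ on $[\tau^v,t_k-\tau^u]$ by Lemma 4(c).
2. Estimate $X(t_k-\tau^u)$. If $\kappa>l$, use the unique ODE solution that matches $(y,V)$ over the last $T^*$ units of this interval. Otherwise use the observer, started from zero at time $\tau^v$.
3. Simulate (1) from $w(\cdot,t_k-\tau^u)$ and this estimate up to $t_k$, using the recorded input. On $[t_k,t_{k+1})$, apply the input that Lemma 4(d) gives for the simulated state.

**Theorem 6.** Under Assumptions 1–3, consider (1) in closed loop with Algorithm 1.

(a) If $\kappa>l$, the origin is globally asymptotically stable.

(b) If $f^0$, $g^0$ and $K$ are time-invariant, the origin is locally asymptotically stable for every $\kappa>0$. It is globally asymptotically stable if, in addition, $\dot X=f^0(X,K(X)+d)$ is input-to-state stable with respect to $d$.

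*Proof.* Compare the solution with the zero solution. By Lemma 4(a), $w$ on $[0,t_0]$ and $(X,y,V)$ on $[0,t_0+\tau^v]$ are bounded by a constant times the norm of the initial state.

Let $e_k$ be the norm of the estimation error in Step 2. The true and the simulated solution have the same input on $[t_k-\tau^u,t_{k+1}]$. By Lemma 4(a) and (d), the signal $d=V-K(X,t)$ satisfies
$$|d(t)|\le Ce_k,\qquad t\in[t_k+\tau^v,t_{k+1}+\tau^v],$$
with $C$ independent of $k$.

In case (a), $e_k=0$, so $X$ solves (2) from time $t_0+\tau^v$ on. In case (b), $e_k\le ce^{-\kappa k}|X(\tau^v)|$. A time-invariant Lipschitz system that is asymptotically stable for $d=0$ is locally input-to-state stable [12]. So $X$ stays small and tends to zero for small initial states. With input-to-state stability, it tends to zero for all initial states.

Finally, $|(y,V)|\le C(|X|+|d|)$, and (5) transfers these conclusions to $w$. ∎

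## 4 Time-varying systems

Both counterexamples rest on two observations.

- A mode $\dot z=-\kappa z$ is estimated at rate $\kappa$ by a copy of its dynamics. The estimate converges even if nothing is learned about $z_0=z(0)$.
- A sensor can disclose $z_0$ a few digits at a time, in short pulses. A direct connection returns each pulse to the input immediately. A controller behind the PDE has to guess the new digits.

### 4.1 Indistinguishable initial states

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. The pulse $\beta(s)=\chi(3s)\chi(3-3s)$ takes values in $[0,1]$, vanishes outside $(0,1)$, and equals $1$ on $[\frac13,\frac23]$. For $j\ge1$, set $\sigma_j=e^{-j^2}$ and define the smooth staircase
$$Q_j(\zeta)=k+\chi\Big(1+\frac{\zeta-k-1}{\sigma_j}\Big),\qquad\zeta\in[k,k+1],\ k\in\mathbb Z.$$
It satisfies $Q_j=k$ on $[k,k+1-\sigma_j]$ and $0\le Q_j'\le\|\chi'\|_\infty/\sigma_j$.

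**Lemma 7.** Let Assumptions 1 and 2 hold, with $X=(\bar X,z)$ and $\dot z=-\kappa z$. Suppose $z$ enters the output and the equation for $\bar X$ only through a function $p(\bar X,z,t)$. Fix a causal controller, $w_0$ and $\bar X(0)$, and let $(w,\bar X)$ be the closed-loop solution for $z_0$. If
$$p(\bar X(t),z_0'e^{-\kappa t},t)=p(\bar X(t),z_0e^{-\kappa t},t),\qquad t\in[0,T],$$
then the closed-loop solution for $z_0'$ has the same $(w,\bar X)$ on $[0,T]$.

*Proof.* Suppose the two solutions share $(y,\bar X)$ up to a time $t<T$. For $t=0$ this is trivial. By causality they share $U$, and hence $w$, up to time $t$. The triple $(w,\bar X,z_0'e^{-\kappa\,\cdot})$ solves (1) up to time $T$, and at time $t$ it has the state of the second solution. By Lemma 4(a), the two solutions share $(y,\bar X)$ up to $\min\{T,t+\tau^v\}$. Finitely many steps reach $T$, and causality then gives the claim for $w$. ∎

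A *cell of generation $j$* is a compact interval $I$ of values $z_0$, together with a scale $a>0$ such that $a|I|\ge e^j$. Its *candidates* are the intervals
$$I_k=\{z_0:\ az_0\in[k+\sigma_j,\,k+1-\sigma_j]\}$$
for the integers $k$ with $[k,k+1]\subset aI$.

**Lemma 8.** Start from a cell $I$ of generation $j_0\ge3$. Suppose that in every cell, all candidates but at most one are retained as cells of the next generation. Then the points that lie in a cell of every generation form a compact set of measure at least $(1-8e^{-j_0})|I|$.

*Proof.* A cell of generation $j$ with scaled length $L\ge e^j$ retains at least $L-3$ candidates, each of scaled length $1-2\sigma_j$. It loses at most the fraction $3/L+2\sigma_j\le5e^{-j}$ of its measure. Finally, $\sum_{j\ge j_0}5e^{-j}\le8e^{-j_0}$. ∎

### 4.2 The plant

Given $l>0$, let $X=(m,z)$ and
$$
\dot m=\tfrac l2m+b(t)\big(V-p(z,t)\big),\qquad\dot z=-lz,\qquad y=p(z,t)-30\,l\,m.\tag{6}
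$$
With $T_j=10^j$ and $a_j=\sigma_j^3e^{-lT_j}$, the functions $p$ and $b$ are
$$
\begin{aligned}
p(z,t)&=\sum_{j\ge j_*}a_j\,\beta\Big(\frac{t-T_j}{\sigma_j}\Big)\,Q_j\Big(\frac{ze^{lt}}{\sigma_j}\Big),\\
b(t)&=1-\sum_{j\ge1}\chi\Big(\frac{t-T_j}{\sigma_j}-1\Big)\,\chi(4T_j+1-t).
\end{aligned}
$$
In each sum the terms have disjoint supports. The $z$-derivative of the $j$th term of $p$ is at most $\sigma_je^l\|\chi'\|_\infty$, and we fix $j_*$ so that $|p_z|\le l/2$. The gain $b$ equals $1$ during each pulse and vanishes on $[T_j+2\sigma_j,4T_j]$.

**Lemma 9.** The ODE (6) is smooth and has Lipschitz constant $l$. It satisfies Assumption 2 with the feedback $V=y$, and Assumption 3 with $\kappa=l$.

*Proof.* The absolute row sums of the Jacobian are at most $l$, with equality in the second row. Also $p(0,t)=0$.

The feedback $V=y$ gives $\dot m=(\frac12-30b)\,lm$. We have $b=1$ on $[0,T_1]$ and on every interval $[T_j/2,T_j]$, so $\int_0^tb\ge t/20$. Hence $|X(t)|\le e^{-lt}|X(0)|$. The closed loop is linear, so it is globally asymptotically stable from every initial time.

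For the observer, take a copy of (6) with output $\hat y$, and add $-\frac1{12}(y-\hat y)$ to its first equation. The errors satisfy
$$\Delta\dot z=-l\Delta z,\qquad\Delta\dot m=-2l\Delta m+(\tfrac1{12}-b)\Delta p.$$
Since $|\Delta p|\le\frac l2|\Delta z|$, estimate (3) holds with $\kappa=l$ and $c=3/2$. ∎

### 4.3 Lower bound

**Theorem 10.** Couple (6) to any PDE satisfying Assumption 1, and let $\gamma\in(0,1)$. There is $\bar z\in(0,\gamma]$ with the following property. For every causal controller, every $w_0$ and every $m(0)$, the state $X$ is unbounded for all $z_0$ in a compact subset of $[0,\bar z]$ of measure at least $(1-\gamma)\bar z$. In particular, no causal controller makes the origin stable or locally attractive.

*Proof.* Let $j_0$ be large, depending only on $l$, $\chi$, the PDE and $\gamma$. The constants $C$ below depend only on $l$ and $l_F$.

We use cells with scale $1/\sigma_j$ on which $Q_i(z_0/\sigma_i)$ is constant for every $i<j$. The interval $[0,\bar z]$ with $\bar z=\sigma_{j_0-1}/2$ is such a cell of generation $j_0$. Since $\sigma_j/\sigma_{j+1}=e^{2j+1}$, each candidate of such a cell is such a cell of the next generation. By Lemma 7, all $z_0$ in a cell of generation $j$ give the same $(w,m)$ up to time $T_j$. All $z_0$ in one of its candidates give the same $(w,m)$ up to $T_{j+1}$.

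Compare two candidates $I_k\ne I_{k'}$ of one cell on $J=[T_j,T_j+2\sigma_j]$. Put $P=a_j|k-k'|$ and $S=\sup_J|\Delta m|$. On $J$,
$$\Delta p=a_j(k-k')\,\beta\big((t-T_j)/\sigma_j\big),\qquad|\Delta y|\le P+30lS.$$
By (4), $|\Delta V|\le C\sigma_j(P+S)$. Integrating (6) gives $S\le C\sigma_j(P+S)$. Hence $S$ and $\sup_J|\Delta V|$ are at most $C\sigma_jP$. Integrating (6) again, and using $b=1$ during the pulse, we obtain
$$|\Delta m(T_j+2\sigma_j)|\ge\tfrac13\sigma_jP-C\sigma_j^2P\ge\tfrac14\sigma_ja_j.$$

So at most one candidate has $|m(T_j+2\sigma_j)|<\sigma_ja_j/8$. Retain all the others. The input is disconnected from $T_j+2\sigma_j$ until $4T_j$, so on the retained candidates
$$|m(4T_j)|\ge\tfrac18\sigma_ja_j\,e^{\frac l2(3T_j-2)}=\tfrac18\exp\big(\tfrac l2\,10^j-4j^2-l\big).$$
This tends to infinity with $j$, and Lemma 8 gives the measure estimate. For the last claim, take $w_0=0$ and $m(0)=0$, and let $\gamma$ tend to zero. ∎

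**Corollary 11.** Fix $\kappa,l>0$ and a PDE satisfying Assumption 1. The following are equivalent.

1. For every ODE satisfying Assumptions 2 and 3 with these constants, some causal controller makes (1) globally asymptotically stable.
2. $\kappa>l$.

*Proof.* If $\kappa>l$, apply Theorem 6(a). If $\kappa\le l$, the observer of Lemma 9 also has rate $\kappa$, and Theorem 10 applies. ∎

The stability in Lemma 9 is not uniform in the initial time. This is permitted in [1], but one could suspect that it causes the whole obstruction. The next section shows that it does not.

## 5 Time-invariant systems

By Theorem 6(b), a time-invariant example cannot fail near the origin. We therefore replace the clock by the position $r$ of a mass moving away from it. The mass is held by a spring that weakens exponentially with distance, and its friction almost vanishes at speed $1$. Left alone, it eventually drops below this speed and returns. A mismatch between $V$ and $y$ reduces the friction, and very small mismatches keep the mass moving if they recur.

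### 5.1 The plant

Let $\kappa\ge2$, $\mu=\kappa+17$ and $\alpha=\kappa+19$. General rates will be obtained by rescaling time. Define
$$\varepsilon(r)=e^{-\mu\sqrt{1+r^2}},\qquad\langle s\rangle=\sqrt{s^2+\varepsilon(r)^2}.$$
Fix a smooth, odd, nondecreasing function $\theta$ with $\theta'(0)>0$ and $\theta=1$ on $[\frac12,\infty)$. The state is $X=(r,q,m,z)$, and
$$
\begin{aligned}
\dot r&=q,\\
\dot q&=-\varepsilon(r)\tanh r-\theta(q)D,\\
\dot m&=-\alpha m+V-g(X),\\
\dot z&=-\kappa z,\\
y&=g(X)=r+p(r,z).
\end{aligned}\tag{7}
$$
The friction coefficient is
$$D=\tanh\langle\alpha(q-1)\rangle-\tfrac12\tanh\big(\langle m\rangle-\varepsilon(r)\big).$$
The sensor emits a pulse at each position $r=j^2$ with $j\ge j_*$. With $\delta_j=\sigma_j^4$ and $\omega_j=\sigma_j^{\kappa+1}$,
$$p(r,z)=\sum_{j\ge j_*}\sigma_j^5\,\beta\Big(\frac{r-j^2}{\delta_j}\Big)\tanh\big(\omega_jQ_j(z/\omega_j)\big).$$
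The terms have disjoint supports. Their partial derivatives in $r$ and $z$ are bounded by $\sigma_j\|\beta'\|_\infty$ and $\sigma_j^4\|\chi'\|_\infty$. We now fix $j_*\ge1$, independent of $\kappa$, so that both bounds are at most $\frac12$ for $j\ge j_*$.

System (7) is smooth and has the form $\dot X=f(X)+BV$, with $B=(0,0,1,0)^T$, $f(0)=0$ and $g(0)=0$. We have $|D|\le1$, $\varepsilon<\frac18$ and $|\varepsilon'|\le\mu e^{-\mu}\le1$. The absolute row sums of the Jacobian of $f$ are therefore at most $1$, $\alpha+\|\theta'\|_\infty+5$, $\alpha+2$ and $\kappa$. Hence
$$l\le\kappa+c_0,\tag{8}$$
with $c_0$ independent of $\kappa$.

If $|q-1|\ge1/\alpha$, then $D\ge\tanh1-\frac12>\frac14$. Thus $\dot q<0$ for $q\ge1+1/\alpha$ and for $q=1-1/\alpha$, while $\dot q>0$ for $q\le-\frac12$. For every input, it follows that $q$ is bounded and that
$$\{q\le1+1/\alpha\}\quad\text{and}\quad\{q\le1-1/\alpha\}\quad\text{are forward invariant.}\tag{9}$$
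We write $\eta=q-1$.

### 5.2 Stability without the PDE

**Lemma 12.** With $V=y$, the origin of (7) is globally asymptotically stable and locally exponentially stable. In particular, Assumption 2 holds with $K=g$.

*Proof.* In closed loop, $m(t)=m(0)e^{-\alpha t}$ and $z(t)=z_0e^{-\kappa t}$. The linearization of the remaining equations at the origin is
$$\ddot r+\theta'(0)\tanh\langle\alpha\rangle\,\dot r+\varepsilon(0)r=0.$$
Its coefficients are positive, which gives local exponential stability. We prove global attractivity in three steps.

*Step 1: Every solution enters $\{q\le1-1/\alpha\}$.* Suppose a solution does not. Then $\theta(q)=1$ and $r\to\infty$. Since $0\le\langle m\rangle-\varepsilon\le|m|$, for large $t$ we have
$$\dot\eta\le-\tanh\langle\alpha\eta\rangle+\tfrac12|m|.\tag{10}$$
As $\eta$ is bounded and $m$ is integrable, $\tanh\langle\alpha\eta\rangle$ is integrable, and so is $|\eta|$. Since $\dot\eta$ is bounded, $\eta\to0$. Moreover $r(t)-t$ converges, so $\varepsilon(r(t))\ge c_1e^{-\mu t}$ for some $c_1>0$.

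Consequently $\langle\alpha\eta\rangle\to0$. Also $|m|=o(\varepsilon)$ because $\alpha>\mu$, and $\varepsilon\le\langle\alpha\eta\rangle$. For large $t$, (10) thus gives
$$\dot\eta\le-(1-1/\alpha)\langle\alpha\eta\rangle\le-\max\{(\alpha-1)|\eta|,\ \varepsilon/2\}.$$
So $\eta$ eventually decreases to zero through positive values, and $\eta=O(e^{-(\alpha-1)t})$. On the other hand,
$$\eta(t)=-\int_t^\infty\dot\eta\ge\frac{c_1}{2\mu}e^{-\mu t}.$$
This contradicts $\alpha-1>\mu$.

*Step 2: Every solution is bounded.* By Step 1 and (9), $D>\frac14$ from some time on, and we consider only later times. Since $q$ is bounded, $|\theta(q)|\ge c_2|q|$ along the solution for some $c_2>0$.

Take a maximal time interval on which $r>0$. There $q=0$ implies $\dot q<0$, so $q$ can be positive only on an initial subinterval. On that subinterval $r+4q/c_2$ is nonincreasing, and afterwards $r$ is nonincreasing. Hence $r$ exceeds its value at the start of the interval by at most $4\sup|q|/c_2$. That starting value is zero, except possibly for the first interval. The same argument with reversed signs bounds $r$ from below.

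*Step 3: Convergence.* The limit set of a solution is nonempty, compact and invariant, and it lies in the plane $m=z=0$. In this plane, the energy $E=\frac12q^2+\int_0^r\varepsilon(s)\tanh s\,ds$ satisfies
$$\dot E=-q\,\theta(q)\tanh\langle\alpha(q-1)\rangle\le0,$$
with equality only at $q=0$. By LaSalle's principle, every trajectory in the limit set tends to the origin. So the limit set contains the origin, and local asymptotic stability implies that the solution converges to it. ∎

### 5.3 State estimation

**Lemma 13.** For sufficiently large $H\ge1$, the observer
$$\dot{\hat X}=f(\hat X)+BV+(2H,\,H^2,\,-1,\,0)^T\big(y-g(\hat X)\big)$$
satisfies Assumption 3 with rate $\kappa$.

*Proof.* Let $\Delta X=X-\hat X$. Then $\Delta\dot m=-\alpha\Delta m$ and $\Delta\dot z=-\kappa\Delta z$. The scaled errors $\zeta_1=\Delta r$ and $\zeta_2=\Delta q/H$ satisfy
$$\dot\zeta_1=H(\zeta_2-2\zeta_1-2\Delta p),\qquad\dot\zeta_2=-H(\zeta_1+\Delta p)+\Delta f_2/H,$$
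where $f_2$ is the second component of $f$. Writing $\|\zeta\|$ for the Euclidean norm, we have
$$|\Delta p|\le\tfrac12(\|\zeta\|+|\Delta z|),\qquad|\Delta f_2|/H\le l(\|\zeta\|+|\Delta m|).$$
The positive definite form $W=\frac12(\zeta_1^2-2\zeta_1\zeta_2+3\zeta_2^2)$ therefore obeys
$$
\begin{aligned}
\dot W&=-H\|\zeta\|^2-H(\zeta_1+\zeta_2)\Delta p+(3\zeta_2-\zeta_1)\Delta f_2/H\\
&\le-(H/4-4l)\|\zeta\|^2+\|\zeta\|\big(H|\Delta z|+4l|\Delta m|\big).
\end{aligned}
$$
For large $H$ this gives, almost everywhere,
$$\tfrac d{dt}\sqrt W\le-(\kappa+1)\sqrt W+C(|\Delta z|+|\Delta m|).$$
The forcing terms decay at rate at least $\kappa$, so (3) follows. ∎

### 5.4 Lower bound

For an integer $j_0$, define the box of initial states
$$\mathcal B=[j_0^2-1,\,j_0^2]\times\Big[1+\frac1{2\alpha},\,1+\frac1\alpha\Big]\times[-1,1]\times[0,\bar z],\qquad\bar z=\sigma_{j_0}^{\kappa-1}.$$

**Lemma 14.** Couple (7) to any PDE satisfying Assumption 1. The following holds for all sufficiently large $j_0$. For every causal controller, every $w_0$, and every value of $(r,q,m)(0)$ allowed in $\mathcal B$, there is a compact set $Z\subset[0,\bar z]$ of measure at least $(1-8e^{-j_0})\bar z$ such that
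$$q(t)\ge1\qquad\text{for all }t\ge0\text{ and all }z_0\in Z.$$

*Proof.* The constants $C$ and the required size of $j_0$ depend only on the plant (7), on $l_F$ and on $\tau^v$.

Two estimates hold for every input and every initial state in $\mathcal B$. First, (9) gives $(\kappa-1)q\le\kappa$, so $ze^{(\kappa-1)r}$ is nonincreasing. Thus
$$0\le z\le e^{-(\kappa-1)r}.\tag{11}$$
Second, we have $\langle\alpha\eta\rangle\le\alpha|\eta|+\varepsilon$, $\langle m\rangle\ge|m|$ and $\varepsilon\le e^{-\mu r}$. As long as $\eta\ge0$, it follows that
$$\dot\eta\ge-\alpha\eta-3e^{-\mu r}+\tfrac12\tanh|m|.\tag{12}$$

We construct cells of generation $j$ on which all solutions share $(w,r,q,m)$ up to a common time $t_j$, where
$$\eta\ge0\ \text{ on }[0,t_j],\qquad r(t_j)=j^2,\qquad\eta(t_j)\ge\sigma_j^{\kappa+16}.\tag{13}$$
The scale of such a cell is $e^{-\kappa t_j}/\omega_j$, so the scaled variable is $z(t_j)/\omega_j$.

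*Step 1: The first cell.* By (12), for $t\le1$,
$$\eta(t)\ge\frac{e^{-\alpha}}{2\alpha}-3e^{-\mu(j_0^2-1)}\ge\sigma_{j_0}^{\kappa+16}.$$
So $r$ reaches $j_0^2$ at a time $t_{j_0}\le1$. Until then $p=0$ for every $z$, and Lemma 7 shows that $(w,r,q,m)$ does not depend on $z_0$. The scaled length of $[0,\bar z]$ is at least $e^{-\kappa}\sigma_{j_0}^{-2}\ge e^{j_0}$. Hence $[0,\bar z]$ is a cell of generation $j_0$ satisfying (13).

*Step 2: The pulse discloses only the candidate.* Take a cell of generation $j$ satisfying (13). Abbreviate $\sigma=\sigma_j$, $\delta=\delta_j$ and $\omega=\omega_j$, and set $J=[t_j,t_j+2\delta]$. By (12) and (13),
$$\eta\ge e^{-2\alpha\delta}\sigma^{\kappa+16}-6\delta\sigma^{\kappa+17}>0\qquad\text{on }J.$$
Thus $1\le q\le2$ on $J$. The position crosses the pulse region $[j^2,j^2+\delta]$ within time $\delta$, and it spends at least $\delta/6$ in the part where $\beta=1$.

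By (11), $z$ decreases during the crossing by at most $\kappa\delta\sigma^{\kappa-1}\le\sigma\omega$. For $z_0$ in the candidate $I_k$, the ratio $z/\omega$ therefore stays in $[k,k+1-\sigma]$ during the crossing. So on $J$,
$$p=P_k\,\beta\Big(\frac{r-j^2}\delta\Big),\qquad P_k=\sigma^5\tanh(k\omega).$$
By Lemma 7, all $z_0\in I_k$ give the same $(w,r,q,m)$ up to the end of $J$. Since $0\le k\omega\le\sigma^{\kappa-1}$, different candidates satisfy
$$|P_k-P_{k'}|\ge\tfrac12\sigma^5\omega=\tfrac12\sigma^{\kappa+6}.\tag{14}$$

*Step 3: The controller matches at most one candidate.* Compare the solutions for $I_k$ and $I_{k'}$, where $k\ne k'$. Put $P=|P_k-P_{k'}|$ and $S=\sup_J|(\Delta r,\Delta q,\Delta m)|$. If $r$ denotes the position in the first solution, then on $J$
$$\Big|\Delta y-(P_k-P_{k'})\,\beta\Big(\frac{r-j^2}\delta\Big)\Big|\le\tfrac32|\Delta r|.\tag{15}$$
By (4), $|\Delta V|\le C\delta(P+S)$ on $J$. The differences $\Delta r$, $\Delta q$ and $\Delta m$ vanish at $t_j$, so integrating (7) gives $S\le C\delta(P+S)$. Hence $S$ and $\sup_J|\Delta V|$ are at most $C\delta P$.

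Now integrate $\Delta\dot m=-\alpha\Delta m+\Delta V-\Delta y$. By (14) and (15), on the second half of $J$,
$$|\Delta m|\ge\tfrac16\delta P-C\delta^2P\ge\tfrac1{14}\sigma^{\kappa+10}.$$
The function $\tanh$ is increasing and subadditive on $[0,\infty)$. The two values of $\tanh|m|$ therefore add up to at least $\sigma^{\kappa+10}/20$ on an interval of length $\delta=\sigma^4$. It follows that all candidates but at most one satisfy
$$\int_J\tanh|m|\,dt\ge\tfrac1{40}\sigma^{\kappa+14}\ge2\sigma^{\kappa+15}.\tag{16}$$
We retain these candidates.

*Step 4: The mismatch carries the mass to the next pulse.* Take a retained candidate and $t\ge t_j+2\delta$. As long as $\eta\ge0$ and $r\le(j+1)^2$, we have $t-t_j\le2j+1$. Then (12) and (16) give
$$\eta(t)\ge e^{-\alpha(2j+1)}\sigma^{\kappa+15}-3\sigma^{\kappa+17}\ge\sigma^{\kappa+16},$$
because $e^{-\alpha(2j+1)}\ge2e^{-j^2}$ for large $j$. So $\eta$ cannot reach zero first. The position reaches $(j+1)^2$ at a time $t_{j+1}\le t_j+2j+1$, and (13) holds for $j+1$.

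Between pulses, $p=0$ for every $z$. By Lemma 7, the time $t_{j+1}$ and the solution $(w,r,q,m)$ up to that time are common to the whole candidate. Its length in the new scale is at least
$$(1-2\sigma)\,e^{-\kappa(2j+1)}\frac{\omega_j}{\omega_{j+1}}=(1-2\sigma)\,e^{2j+1}\ge e^{j+1}.$$
It is thus a cell of generation $j+1$, which completes the induction.

Let $Z$ be the set given by Lemma 8. For $z_0\in Z$, (13) holds for every $j\ge j_0$. Since $q\le2$, we have $t_j\to\infty$, so $\eta\ge0$ for all time. ∎

**Theorem 15.** Let $0<\kappa<l$. There is a smooth, globally Lipschitz, time-invariant ODE
$$\dot X=f(X)+BV,\qquad y=g(X),\qquad X\in\mathbb R^4,$$
with scalar input and output and with the following properties.

(a) The Lipschitz constant of $f$ is $l$. The feedback $V=y$ makes the origin globally asymptotically and locally exponentially stable.

(b) A constant-gain observer satisfies Assumption 3 with rate $\kappa$.

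(c) For every PDE satisfying Assumption 1 and every $\gamma\in(0,1)$, there is a compact box $\mathcal B\subset\mathbb R^4$ with nonempty interior such that the following holds for every causal controller and every $w_0$. Each segment crossing $\mathcal B$ parallel to the fourth axis contains a compact set, of relative length at least $1-\gamma$, of initial states $X_0$ for which $|X(t)|\to\infty$.

*Proof.* By (8), the ratio of the observer rate to the Lipschitz constant of (7) tends to at least $1$ as the parameter in (7) grows. Choose the parameter so that this ratio is at least the prescribed $\kappa/l$. Then rescale time so that the Lipschitz constant equals $l$.

Rescaling time preserves the class of PDEs in Assumption 1 and the class of causal controllers. Parts (a) and (b) follow from Lemmas 12 and 13. Part (c) follows from Lemma 14 with $8e^{-j_0}\le\gamma$, since $q\ge1$ implies $r\to\infty$. ∎

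**Remark 16.** The box is chosen before the controller, so semiglobal stabilization is impossible too. The proof of Lemma 7 is unchanged if the controller also measures the history of $\bar X$. Theorems 10 and 15 therefore remain true when every state is measured except the autonomous, exponentially decaying scalar $z$. If $z$ is measured as well, the state feedback of [1] stabilizes both examples globally.

**Remark 17.** For $F=0$, Theorem 15 is a statement about delay systems. The plant $\dot X(t)=f(X(t))+BU(t-\tau)$, $y=g(X)$, is globally stabilized by $U=y$ when $\tau=0$. For each $\tau>0$, no causal output feedback keeps all its solutions bounded, even if it is designed for that known value of $\tau$.

## 6 Conclusions

In the global semilinear result of [1], the finite-time observer can be replaced by an exponential observer, with no further hypothesis, exactly when its rate exceeds the Lipschitz constant of the ODE. In that range the state is in fact determined by finitely long measurements. At or below the threshold there are plants for which every causal controller fails. Strictly below it, they can be chosen smooth, time-invariant and affine in the input. For time-invariant plants, slower observers still give local stability, and they give global stability if the nominal loop is input-to-state stable.

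Three cases are not settled here. The first is $\kappa=l$ for time-invariant plants. The second is real-analytic data, since both examples use cut-off functions, while analytic systems without delay obey Sontag's abstract separation principle [13]. The third is quasilinear PDEs, for which the results of [1] are local.
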